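# POLYLOGARITHMIC AVERAGE COMPLEXITY OF A LEVENBERG-MARQUARDT CONTINUATION METHOD FOR A CLASS OF GAUSSIAN LINEAR PROGRAMS AND WEIGHTED COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract** We analyze a Levenberg-Marquardt (LM) continuation method for the weighted linear complementarity problem of linear programming and weighted centering. The constraint matrix is an $m\times n$ Gaussian matrix with $m/n$ bounded away from $0$ and $1$. The data are generated from a bounded nonnegative primal-dual pair, most of whose entries are not too small. The admissible weights include zero weights and the weights for which this pair is the solution. Outside an event of exponentially small probability, the expected number of LM steps needed for accuracy $\varepsilon$ is at most $(\log n)^C\log(1/\varepsilon)$, and each step is one linear system. In particular, with probability tending to one, the optimal basis of a linear program of such proportions from Todd's nondegenerate model is found in $(\log n)^{O(1)}$ steps.

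**Keywords** Levenberg-Marquardt method, weighted linear complementarity problem, linear programming, average complexity, central path.

**MSC(2010)** 65K05, 90C05, 90C33.

## 1. Introduction

Our subject is the weighted linear complementarity problem (wLCP)

$$x\ge0,\quad s\ge0,\quad Ax=b,\quad A^Ty+s=f,\quad xs=w,\tag{1.1}$$

where $A\in\mathbb R^{m\times n}$ has full row rank and $w\ge0$. This is Potra's weighted centering problem [15] without a quadratic term. For $w=0$ it is the optimality system of the linear program $\min\{f^Tx: Ax=b,\ x\ge0\}$. Operations on vectors are componentwise, $\mathbf 1$ is the vector of ones and $\|\cdot\|$ is the Euclidean or spectral norm.

Zhao and Tang [20] turned the wLCP into smooth equations by means of the function

$$\phi^c(a,b)=(a+b)^3-\big(\sqrt{a^2+b^2+2c}\big)^3\tag{1.2}$$

and applied a Levenberg-Marquardt (LM) method. On random problems, their successful runs needed between 6 and 11 iterations on average while $n$ grew from 100 to 1500. Their convergence theory is asymptotic and does not explain why the dimension matters so little.

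The same gap is well known for interior-point methods. Their classical bound is $O(\sqrt n\log(1/\varepsilon))$ iterations, which Dai et al. [5] recently obtained for a smoothing Newton method as well. To study typical behavior, Todd [18] proposed models in which $A$ is Gaussian and $b,f$ come from a nonnegative pair $(\hat x,\hat s)$. For such models, Ye [19] proved termination in $O(\sqrt n\log n)$ iterations with high probability. Anstreicher et al. [2] proved an expected bound $O(n\log n)$ from an infeasible start. The smoothed analysis in [8] also retains the factor $\sqrt n$. Dedieu et al. [7] bounded the average curvature of the central path, but this does not give an iteration count.

Mizuno, Todd and Ye [12] argued that $\log n$ should typically replace $\sqrt n$. Their argument is heuristic, because it treats the scaled null space as uniformly distributed at each iteration, although the scaling depends on $A$. For recent worst-case results, see [11, 16]. The method of [16] has only $O(\log(n/\varepsilon))$ outer iterations, but each of them solves a nonlinear fixed-point equation. We know of no earlier bound on the total number of linear systems for Todd's models that is polylogarithmic in both $n$ and $1/\varepsilon$.

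In this paper we prove such a bound. We apply projected LM steps to (1.2) along the usual infeasible path from $(\mathbf 1,\mathbf 1,0)$. For Gaussian $A$ with $m$ and $n-m$ proportional to $n$, and outside an event of probability at most $2e^{-n}$, the expected number of steps is at most

$$(\log n)^C\log(1/\varepsilon).$$

All inner and rejected steps are counted. The pair $(\hat x,\hat s)$ is unknown to the method. It must be bounded, with most products $\hat x_i\hat s_i$ not too small. The weights satisfy $w\le\min\{\hat x,\hat s\}$ and are either equal to $\hat x\hat s$, as in the experiments of [20], or separated from $\hat x\hat s$ in mean square, as in linear programming. Assumption 3.1 gives the precise conditions.

The proof has two parts. First, the number of steps is controlled by the length of the path in the *maximum* norm of the logarithms of the variables. Second, we determine the exact law of the row space of $A$ given a point of the path. It is a reweighted low-rank modification of the uniform law, and we estimate the effect of this modification for every scaling.

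Section 2 presents the method and the bound in terms of length. Section 3 estimates the length for random problems. Section 4 treats two concrete models, and Section 5 concludes.

## 2. The LM continuation method and its complexity

For $t\in(0,1]$ put

$$b_t=(1-t)b+tA\mathbf 1,\qquad f_t=(1-t)f+t\mathbf 1,\qquad w_t=(1-t)w+t\mathbf 1.$$

We write $z=(x,s,y)$, and $z(t)$ denotes the solution of (1.1) with these data. Thus $z(1)=(\mathbf 1,\mathbf 1,0)$. For points with positive $x$ and $s$, let

$$\varrho(z,z')=\max\{\|\log(x/x')\|_\infty,\ \|\log(s/s')\|_\infty\}.$$

Given $t$ and $z$, let $\phi_i$ be the value and $\alpha_i,\beta_i$ the two partial derivatives of $\phi^{w_{t,i}}$ at $(x_i,s_i)$. The LM step $d=(d_x,d_s,d_y)$ with parameter $\lambda$ solves

$$\begin{aligned}\min_d\ &\sum_{i=1}^n\frac{(\phi_i+\alpha_id_{x,i}+\beta_id_{s,i})^2+\lambda(\alpha_i^2d_{x,i}^2+\beta_i^2d_{s,i}^2)}{\alpha_i\beta_i}\\ \text{s.t. }\ &A(x+d_x)=b_t,\qquad A^T(y+d_y)+s+d_s=f_t.\end{aligned}\tag{2.1}$$

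Its optimality conditions form one linear system of order $O(n)$.

**Algorithm 2.1** (An LM continuation method)

**Step 0:** Choose $\varepsilon\in(0,1/2]$. Set $z^0=(\mathbf 1,\mathbf 1,0)$, $t_0=1$, $\vartheta_0=1/400$ and $k:=0$.

**Step 1:** If $t_k=\varepsilon$, return $z^k$. Otherwise set $t=\max\{\varepsilon,t_ke^{-\vartheta_k}\}$, $z=z^k$ and $\mathcal B_k=\{z':\varrho(z',z^k)\le1/200\}$.

**Step 2:** Repeat $\lceil\log_2(20n)\rceil$ times: choose $\lambda\in[0,1/25]$, compute $d$ from (2.1), set $z^+=z+d$, and let $z$ be the projection of $z^+$ onto the box $\mathcal B_k$.

**Step 3:** Call the trial successful if the last $z^+$ satisfies

$$x^+>0,\qquad s^+>0,\qquad\|\sqrt{x^+s^+}-\sqrt{w_t}\|\le\sqrt t/1000.\tag{2.2}$$

**Step 4:** Set

$$(z^{k+1},t_{k+1},\vartheta_{k+1})=\begin{cases}(z^+,\,t,\,\min\{2\vartheta_k,\vartheta_0\})&\text{after a success},\\(z^k,\,t_k,\,\vartheta_k/2)&\text{after a failure}.\end{cases}$$

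Increase $k$ by one and return to Step 1.

**Remark 2.1.** The output is an *$\varepsilon$-solution*: it satisfies $x,s>0$, its linear residuals are $\varepsilon$ times those of $z^0$, and $\|\sqrt{xs}-\sqrt w\|_\infty\le2\sqrt\varepsilon$. One may use the LM parameter of [20], truncated at $1/25$, or take $\lambda=0$, which gives Newton steps. Projected LM steps go back to [10].

For the analysis, let $b=A\hat x$ and $f=\hat s$, with $\hat x,\hat s,w\in[0,1]^n$. Let $V$ be the row space of $A$. Suppressing the argument $t$, put

$$p=(1-t)\hat x+t\mathbf 1,\quad q=(1-t)\hat s+t\mathbf 1,\quad u=x(t)-p,\quad v=s(t)-q.$$

The path is then characterized by

$$u\in V^\perp,\qquad v\in V,\qquad p+u>0,\qquad(p+u)(q+v)=w_t.\tag{2.3}$$

These are the optimality conditions for minimizing $q^Tx-\sum_iw_{t,i}\log x_i$ on $p+V^\perp$. Since $p,q,w_t>0$, the solution exists, is unique and depends smoothly on $t$ and $V$. A dot will denote the derivative $t\,d/dt$. Define the speed and the length of the path by

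$$\nu(t)=\max\{\|\dot x/x\|_\infty,\|\dot s/s\|_\infty\},\qquad\Lambda(\varepsilon)=\int_\varepsilon^1(1+\nu(t))\frac{dt}t.$$

**Assumption 2.1.** *For all $t\in(0,1]$, $\|x(t)\|\le n$ and $\|s(t)\|\le n$.*

Let $D=\operatorname{diag}(D_i)$ with $D_i=\sqrt{x_i/s_i}$, let $\Pi$ be the orthogonal projector onto $DV$, and let

$$r=(\dot w_t-s\dot p-x\dot q)/\sqrt{w_t}.$$

The entries of $\dot w_t,\dot p,\dot q$ lie in $[0,t]$, and $w_t\ge t\mathbf 1$. Hence

$$|r_i|\le t(1+x_i+s_i)/\sqrt{w_{t,i}}\le\sqrt t\,(1+x_i+s_i).\tag{2.4}$$

**Lemma 2.1.** *We have*

$$\nu(t)\le\|x\|_\infty+\|s\|_\infty+(\|r\|_\infty+\|\Pi r\|_\infty)/\sqrt t.\tag{2.5}$$

*Under Assumption 2.1, the vectors $\sqrt{w_t}\,\dot x/x$ and $\sqrt{w_t}\,\dot s/s$ have norm at most $4n\sqrt t$, and $\nu(t)\le4n$.*

**Proof.** Differentiating (2.3) gives $D^{-1}\dot u+D\dot v=r$. Since $D^{-1}V^\perp$ is the orthogonal complement of $DV$, we get $D\dot v=\Pi r$. Therefore

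$$\sqrt{w_t}\,\frac{\dot x}x=\frac{s\dot p}{\sqrt{w_t}}+r-\Pi r,\qquad\sqrt{w_t}\,\frac{\dot s}s=\frac{x\dot q}{\sqrt{w_t}}+\Pi r.$$

All claims follow from (2.4) and $w_t\ge t\mathbf 1$. □

The next proof uses a hyperbolic cosine identity that also underlies [14].

**Lemma 2.2.** *For every $k$, the vectors $\sqrt{w_{t_k}}\log(x^k/x(t_k))$ and $\sqrt{w_{t_k}}\log(s^k/s(t_k))$ have norm at most $\sqrt{t_k}/400$. In particular, $\varrho(z^k,z(t_k))\le1/400$.*

**Proof.** Let $\omega=\sqrt{x^ks^k}$ and $\omega^*=\sqrt{w_{t_k}}$. Write $x^k/x(t_k)=(\omega/\omega^*)e^{\psi}$, so that $s^k/s(t_k)=(\omega/\omega^*)e^{-\psi}$. Both points satisfy the same linear equations. Thus

$$0=(x^k-x(t_k))^T(s^k-s(t_k))=\|\omega-\omega^*\|^2-2\sum_i\omega_i\omega_i^*(\cosh\psi_i-1).$$

By (2.2), $\sum_i\omega_i\omega^*_i\psi_i^2\le10^{-6}t_k$ and $|\omega_i/\omega_i^*-1|\le10^{-3}$. So both $\|\omega^*\psi\|$ and $\|\omega^*\log(\omega/\omega^*)\|$ are at most $1.01\sqrt{t_k}/1000$. Adding these bounds proves the lemma. □

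**Lemma 2.3.** *Every step of Algorithm 2.1 is well defined. Under Assumption 2.1, a trial with $\varrho(z(t),z(t_k))\le1/400$ is successful.*

**Proof.** For $a,b,c>0$ and $h=\sqrt{a^2+b^2+2c}$,

$$\phi^c(a,b)=(ab-c)\Theta,\qquad\Theta=2\,\frac{(a+b)^2+(a+b)h+h^2}{a+b+h}.$$

The operator $a\partial_a\log$ gives a value in $[0,2]$ on the numerator and in $[0,1]$ on the denominator. Hence $|a\partial_a\log\Theta|\le2$, and likewise for $b$.

For $z\in\mathcal B_k$, Lemma 2.2 and $\log(t_k/t)\le1/400$ give $|\log(x_is_i/w_{t,i})|\le0.02$. It follows that

$$\alpha_i=\Theta_is_i(1+\epsilon_i),\qquad\beta_i=\Theta_ix_i(1+\epsilon_i'),\qquad|\epsilon_i|,|\epsilon_i'|\le0.041.\tag{2.6}$$

In particular $\alpha_i,\beta_i>0$. The difference of two feasible points of (2.1) has orthogonal $x$- and $s$-parts, so (2.1) is strictly convex on its feasible set even for $\lambda=0$.

Now let $z^*=z(t)$ satisfy the hypothesis. Then $z^*\in\mathcal B_k$ by Lemma 2.2. For $z\in\mathcal B_k$ put

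$$E=(E_x,E_s)=\big(\sqrt{\alpha/\beta}\,(x-x^*),\ \sqrt{\beta/\alpha}\,(s-s^*)\big),$$

and define $E^+$ from $z^+$ with the same $\alpha,\beta$. We have $xs-w_t=s(x-x^*)+x^*(s-s^*)$ and $\varrho(z,z^*)\le0.01$. So (2.6) gives

$$\phi/\sqrt{\alpha\beta}=E_x+E_s+R,\qquad|R_i|\le0.06(|E_{x,i}|+|E_{s,i}|),$$

and $\|R\|\le0.1\|E\|$. Comparing $d$ with the feasible step $z^*-z$ yields

$$\|E_x^++E_s^++R\|^2\le\|R\|^2+\lambda\|E\|^2\le0.05\|E\|^2.$$

As $E_x^+\perp E_s^+$, we obtain $\|E^+\|=\|E_x^++E_s^+\|\le0.33\|E\|$.

Consider the fixed error measure

$$\|z-z^*\|_*^2=\sum_iw_{t,i}\big[(x_i/x_i^*-1)^2+(s_i/s_i^*-1)^2\big].$$

By (2.6), $\alpha_i/\beta_i$ and $s_i^*/x_i^*$ differ by a factor of at most $1.11$. Hence $\|z^+-z^*\|_*\le\frac12\|z-z^*\|_*$. The projection onto $\mathcal B_k$ increases no coordinate of the error.

Since $w_t$ is nondecreasing in $t$, Lemmas 2.1 and 2.2 give

$$\|\sqrt{w_t}\log(x^k/x^*)\|\le(1+4n)\sqrt{t_k}/400,$$

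and the same for $s$. Thus $\|z^k-z^*\|_*\le n\sqrt t/50$, and the last $z^+$ satisfies $\|z^+-z^*\|_*\le\sqrt t/1000$. This gives $x^+,s^+>0$. It also gives the inequality in (2.2), because $\sqrt{x_i^+s_i^+/w_{t,i}}$ lies between $x_i^+/x_i^*$ and $s_i^+/s_i^*$. □

Iteration bounds by an integral along the path originate in [17]. For our purposes it is essential that the integrand involves only a maximum norm.

**Theorem 2.1.** *Under Assumption 2.1, Algorithm 2.1 stops after $O\big((1+\Lambda(\varepsilon))\log^2(2n)\big)$ LM steps, with an absolute constant.*

**Proof.** By Lemmas 2.1 and 2.3, every trial with $\vartheta_k\le1/(1600n)$ succeeds. So $\vartheta_k\ge\vartheta_0/(8n)$ for all $k$.

Use $\log(1/t)$ as time, and split $[0,\log(1/\varepsilon)]$ into at most $400\Lambda(\varepsilon)+1$ intervals on each of which the integral of $1+\nu$ is at most $1/400$. Fix one interval, and let $\delta\le\vartheta_0$ be the time from the current iterate to its end. A trial with $\vartheta_k\le\delta$ succeeds by Lemma 2.3.

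A success that does not reach the end of the interval doubles $\vartheta_k$. Hence at most $\log_2(8n)$ such successes precede the first failure in the interval. After that failure, the inequality $\vartheta_k>\delta/2$ holds until the interval is left. Each further success that does not reach the end then halves $\delta$ at least, and it requires $\delta>\vartheta_0/(8n)$.

So each interval accounts for at most $2\log_2(8n)+2$ successes. The total number of failures exceeds that of successes by at most $\log_2(8n)$, and each trial costs $\lceil\log_2(20n)\rceil$ steps. □

## 3. Average complexity of Algorithm 2.1

A matrix or vector is called Gaussian if its entries are independent $N(0,1)$ variables. Fix $\gamma\in(0,1/2]$ and $B>0$. We use four standard facts.

**(F1)** (Kashin's theorem, [3, Section 5.5]) There is $c_0=c_0(\gamma)\in(0,1)$ such that a uniformly distributed subspace of $\mathbb R^n$ of dimension at most $(1-\gamma)n$ satisfies $\|z\|_1\ge c_0\sqrt n\|z\|$ for all its vectors $z$, with probability at least $1-e^{-n}$.

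**(F2)** ([6]) The singular values of a Gaussian $j\times k$ matrix, $j\le k$, lie within $\sqrt j+a$ of $\sqrt k$ with probability at least $1-2e^{-a^2/2}$.

**(F3)** A nonzero positive semidefinite quadratic form $Z$ in a Gaussian vector satisfies $\mathbb P(Z\ge a\,\mathbb EZ)\le2e^{-a/4}$ and $\mathbb P(Z\ge\mathbb EZ/10)\ge1/4$. These follow from Chernoff's bound and the Paley-Zygmund inequality.

**(F4)** ([13, Chapter 9]) For polynomials of degree at most four in independent uniform signs, the $L^1$, $L^2$ and $L^3$ norms are equivalent up to absolute constants.

Put $\eta=\min\{c_0^2/16,\gamma/4\}$ and $\kappa=(\log n)^{-B}$.

**Assumption 3.1.** (a) *$A$ is Gaussian, $\gamma n\le m\le(1-\gamma)n$, $b=A\hat x$ and $f=\hat s$.*

(b) *The vectors $\hat x,\hat s\in[0,1/3]^n$ are fixed, and $I=\{i:\hat x_i\hat s_i\ge\kappa\}$ has at least $(1-\eta)n$ elements.*

(c) *The vector $w$ is fixed, $0\le w\le\min\{\hat x,\hat s\}$, and one of the following holds:*

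$$\text{(W1)}\quad\|(w-\hat x\hat s)_I\|\ge\kappa\sqrt n/2,\qquad\qquad\text{(W2)}\quad w=\hat x\hat s.$$

Note that $w=0$ satisfies (W1). The bound $1/3$ is a normalization.

From now on Assumption 3.1 holds and $n$ is large in terms of $\gamma$ and $B$. We write $X\lesssim Y$ if $X\le(\log n)^CY$ with $C$ depending only on $\gamma$ and $B$, and $X\asymp Y$ if $X\lesssim Y\lesssim X$. In particular $\kappa\asymp1$. An event holds *with overwhelming probability* (w.o.p.) if its failure probability decays faster than every power of $n$, uniformly in the data and in $t$.

The subspaces $V$ and $V^\perp$ are uniformly distributed. So the model (2.3) is invariant under the exchange

$$(x,p,u,V,m,D)\longleftrightarrow(s,q,v,V^\perp,n-m,D^{-1}),$$

which we call *duality*.

Let $\mathcal K$ be the event that the inequality in (F1) holds on both $V$ and $V^\perp$. Then $\mathbb P(\mathcal K)\ge1-2e^{-n}$. On $\mathcal K$, the Cauchy-Schwarz inequality shows that every $z\in V\cup V^\perp$ satisfies

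$$\|z\|\le\frac{2\|z_J\|_1}{c_0\sqrt n}\ \text{ if }|J|\ge(1-2\eta)n,\qquad\#\Big\{i:|z_i|\ge\frac{c_0\|z\|}{2\sqrt n}\Big\}\ge4\eta n.\tag{3.1}$$

For fixed $t$ define

$$\Delta=w_t-pq=(1-t)\big[w-\hat x\hat s+t(\mathbf 1-\hat x)(\mathbf 1-\hat s)\big].\tag{3.2}$$

We have $|\Delta_i|\le1$ and $w_t\le\min\{p,q\}$, and $p_i,q_i,p_iq_i\in[\kappa,1]$ for $i\in I$. Moreover,

$$\Delta=su+pv=qu+xv=su+xv-uv.\tag{3.3}$$

**Lemma 3.1.** *Let $\mathcal K$ hold, and let $u\in V^\perp$, $v\in V$. Suppose that the last two conditions of (2.3) hold in every coordinate, except possibly one at which $u_iv_i=0$. Then $\|u\|+\|v\|\lesssim\|\Delta\|_1^{1/2}$. In particular, Assumption 2.1 holds on $\mathcal K$.*

**Proof.** By (3.3), $u_jv_j\le|\Delta_j|$ for all $j$. Since $u^Tv=0$, this gives $\sum_j|u_jv_j|\le2\|\Delta\|_1$.

Let $J$ be $I$ without the exceptional index. For $j\in J$, multiply $p_jv_j=\Delta_j-s_ju_j$ by $v_j$ and use $s_j\le1+|v_j|$ to get

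$$\kappa v_j^2/(1+|v_j|)\le|\Delta_j|+|u_jv_j|.$$

Summation and the Cauchy-Schwarz inequality give $\|v_J\|_1^2\le3\kappa^{-1}\|\Delta\|_1(n+\|v_J\|_1)$. As $\|\Delta\|_1\le n$, we get $\|v_J\|_1\lesssim(n\|\Delta\|_1)^{1/2}$. Now apply (3.1) and duality. □

Let $\bar D$ be the $\lceil m+\gamma n/2\rceil$-th largest of the numbers $D_i$. The next proof begins with a leave-one-out argument, a technique familiar from [9].

**Lemma 3.2.** *For fixed $t$, the following hold w.o.p.*

(a) *If $u_iv_i<0$, then $|u_i|+|v_i|\lesssim(\|\Delta\|_1/n)^{1/2}$.*

(b) *$\|x\|_\infty+\|s\|_\infty\lesssim1$.*

(c) *$\|u\|\asymp\|v\|\gtrsim\|\Delta_I\|$.*

(d) *There is a set $T$ with $n\lesssim|T|\le\gamma n/4$ such that $|u_i|\gtrsim\|u\|/\sqrt n$ and $D_i\lesssim\bar D$ for $i\in T$. The dual statement also holds.*

**Proof.** We may assume that $\mathcal K$ holds.

(a) Delete the $i$-th column $A_i$ of $A$ and the $i$-th entries of $p,q,w_t$. Solve the resulting system (2.3), and let $y'$ be the coefficient vector of its row-space part. Extend the solution by $u_i'=0$ and $v'=A^Ty'$. Then $u'\in V^\perp$ and $v'\in V$.

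By Lemma 3.1 and (F2), $\|y'\|\lesssim(\|\Delta\|_1/n)^{1/2}$ w.o.p. Since $y'$ is independent of $A_i$, also $|v_i'|\le\|y'\|\log n$ w.o.p.

For $j\ne i$ we have $(u_j-u_j')(v_j-v_j')\le0$, because both pairs lie on the same decreasing curve. From $(u-u')^T(v-v')=0$ we get $u_i(v_i-v_i')\ge0$. If $u_iv_i<0$, this forces $|v_i|\le|v_i'|$. Duality bounds $|u_i|$, and we take a union bound over $i$.

(b) If $u_i,v_i\ge0$, then $x_i\le w_{t,i}/q_i\le1$, and likewise $s_i\le1$. If $u_i,v_i\le0$, then $x_i\le p_i$ and $s_i\le q_i$. Otherwise use (a).

(c) The vector $v_I$ lies in a uniformly distributed $m$-dimensional subspace of $\mathbb R^I$, and $|I|-m\ge\gamma n/2$. The squared distance from a fixed unit vector to this subspace has the law of the share of $\|\xi\|^2$ carried by $|I|-m$ coordinates of a Gaussian $\xi\in\mathbb R^I$. By (F2) this is $\gtrsim1$ w.o.p. Hence

$$\|(su)_I\|=\|(\Delta-pv)_I\|\ge\kappa\|(\Delta/p-v)_I\|\gtrsim\|\Delta_I\|.\tag{3.4}$$

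With (b), this gives $\|u\|\gtrsim\|\Delta_I\|$. By (3.1) and (3.3), $\|v\|\lesssim\|v_I\|\lesssim\|\Delta_I\|+\|u\|\lesssim\|u\|$. Duality gives the converse.

(d) Let $K\ge1$ be the polylogarithmic bound in (b). It suffices to find $\gtrsim n$ suitable indices, since we may discard some of them.

*Case 1.* $\bar D^2\le\kappa/(2K)$. At least $\gamma n/4$ indices $i\in I$ have $D_i\le\bar D$. For these, $x_i=D_i^2s_i\le\kappa/2$. So $|u_i|\ge\kappa/2\gtrsim\|u\|/\sqrt n$.

In the remaining cases $\bar D\gtrsim1$, so $s_i\gtrsim1$ implies $D_i\lesssim\bar D$.

*Case 2.* At least $\eta n$ indices $i\in I$ have $w_{t,i}<\kappa/2$. Then $\|\Delta_I\|\gtrsim\sqrt n$. By (3.4) and $|s_iu_i|\le K^2$, there are $\gtrsim n$ indices with $s_i|u_i|\gtrsim1$. At these indices both $s_i\gtrsim1$ and $|u_i|\gtrsim1\gtrsim\|u\|/\sqrt n$.

*Case 3.* Otherwise, all but $2\eta n$ indices have $s_i=w_{t,i}/x_i\ge\kappa/(2K)$. By (3.1), at least $2\eta n$ of them have $|u_i|\gtrsim\|u\|/\sqrt n$. □

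Properties (a)-(d) depend only on $x=x(t)$. We call $x$ *regular* if they hold.

We next find the law of $V$ given $x$. The use of the coarea formula for this purpose follows the approach of Shub and Smale, as presented in [4]. For given $x$ and a new Gaussian $m\times n$ matrix $G$, define

$$H=GD^2G^T,\qquad P=DG^TH^{-1}GD,\qquad\tilde u=D^{-1}u,\qquad\tilde v=Dv,$$

$$g=P\tilde u,\qquad h=\tilde v-P\tilde v,\qquad\chi=\tilde u^TP\tilde v,\qquad W=\|g\|^2\|h\|^2+\chi^2.$$

**Lemma 3.3.** *Let $\Delta\ne0$. The conditional law of $V$ given $x$ is the law of*

$$V_G=(\operatorname{row}G\cap u^\perp)+\mathbb Rv$$

*when the distribution of $G$ is reweighted by $\Omega/\mathbb E\Omega$, where $\Omega=W\det H$. Moreover, $\mathbb E\Omega^2\le n^2(\mathbb E\Omega)^2$.*

**Proof.** Regard $v=w_t/(p+u)-q$ as a function of $u$. Its derivative is $-D^{-2}$. If $u=0$ or $v=0$, then a fixed nonzero vector lies in $V$ or $V^\perp$, which has probability zero. So almost surely $u$ lies in

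$$\Sigma=\{u>-p:\ u\ne0,\ v\ne0,\ u^Tv=0\}.$$

This is a hypersurface with normal $v-D^{-2}u$, which is nonzero because its inner product with $u$ is negative.

By uniqueness in (2.3), the fiber of the map $V\mapsto u$ is $\mathcal F=\{V:v\in V,\ u\perp V\}$. The group of orthogonal maps fixing $u$ and $v$ acts transitively on $\mathcal F$.

A tangent vector to the Grassmannian at $V$ is a linear map $E:V\to V^\perp$. Let $\pi$ and $\pi^\perp$ be the projectors onto $V$ and $V^\perp$. The induced variations satisfy $\pi\,\delta u=-E^Tu$ and $\pi^\perp\delta v=Ev$, that is,

$$\mathcal A\,\delta u=-(E^Tu+Ev),\qquad\mathcal A=\pi+\pi^\perp D^{-2}.$$

The map $E\mapsto E^Tu+Ev$ is onto $(v-u)^\perp$, and by transitivity its normal Jacobian is constant on $\mathcal F$. Since $\mathcal A^T(v-u)=v-D^{-2}u$, the operator $\mathcal A$ maps the tangent space of $\Sigma$ onto $(v-u)^\perp$ with Jacobian

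$$|\det\mathcal A|\,\|v-u\|/\|v-D^{-2}u\|.$$

Block triangularity and Jacobi's identity for complementary minors give

$$\det\mathcal A=\det(\pi^\perp D^{-2}|_{V^\perp})=\det(D^{-2})\det(\pi D^2|_V).$$

By the coarea formula, the conditional law of $V$ therefore has density proportional to $\det(\pi D^2|_V)$ with respect to the invariant measure on $\mathcal F$.

Now let $\xi=Gu$, and let $Q=Q(\xi)$ have orthonormal rows spanning $\xi^\perp$. The rows of $QG$ are independent Gaussian vectors in $u^\perp$, independent of $\xi$. Let $A'$ be $QG$ with the extra row $\|\xi\|v^T$. Its row space is $V_G$.

The group above preserves the law of $A'$ and the value of $\det(A'A'^T)$. Hence $V_G$ is uniform on $\mathcal F$ and independent of this determinant. For $V=V_G$ we have

$$\det(A'D^2A'^T)=\det(A'A'^T)\det(\pi D^2|_V).$$

So reweighting by $\det(A'D^2A'^T)$ produces the required law.

To identify this weight, note that $\|\xi\|^2\det(QHQ^T)=\xi^TH^{-1}\xi\,\det H=\|g\|^2\det H$. The squared distance from $\tilde v$ to $\operatorname{row}(QGD)=\operatorname{range}P\cap g^\perp$ is $\|h\|^2+\chi^2/\|g\|^2$. Multiplying these gives $\det(A'D^2A'^T)=\Omega$.

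Finally, eliminating the extra row first shows that $\Omega$ is distributed as a constant times $\|\xi\|^2\det(G'\Xi G'^T)$. Here $G'$ is an independent Gaussian $(m-1)\times n$ matrix and $\Xi$ is a fixed positive semidefinite matrix, which we may take diagonal. By the Cauchy-Binet formula, this determinant is a nonnegative combination of squares of Gaussian determinants of order $m-1$.

Each such square is a product of independent chi-squared variables with $1,\dots,m-1$ degrees of freedom. Its second moment is therefore $m(m+1)/2$ times its squared mean. Minkowski's inequality gives

$$\frac{\mathbb E\Omega^2}{(\mathbb E\Omega)^2}\le\frac{m+2}m\cdot\frac{m(m+1)}2\le n^2.\qquad\square$$

The matrix $D$ can become arbitrarily ill-conditioned as $t\to0$, so we need estimates for $P$ that hold for every $D$. For $a>0$ put

$$\ell_i(a)=\frac{aD_i^2}{1+aD_i^2},\qquad N(a)=\sum_i\ell_i(a)(1-\ell_i(a)).$$

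Define $a_0$ by $\sum_i\ell_i(a_0)=m$, and let $N=N(a_0)$. Informally, $N$ counts the variables that are not yet clearly basic or nonbasic. It is unchanged by duality.

**Lemma 3.4.** *Fix a positive diagonal matrix $D$ and a set $T$ with $n\lesssim|T|\le\gamma n/4$ and $D_i\lesssim\bar D$ on $T$. W.o.p. there is a number $0<\tau\lesssim\bar D^{-2}$ such that, for all $i$,*

$$P_{ii}\lesssim\min\{\tau D_i^2,1\},\qquad\sum_{j\in T}\frac{P_{jj}}{D_j^2}\gtrsim n\tau,\tag{3.5}$$

$$\sum_j\frac{P_{jj}^2}{D_j^2}\lesssim\tau(N+1),\qquad\sum_j\frac{P_{ij}^2}{D_j^2}\lesssim\frac{n\tau}{N+1}.\tag{3.6}$$

**Proof.** Take $\tau=\operatorname{tr}H^{-1}$, and let $G_i$ be the columns of $G$.

*Proof of (3.5).* Put $H_i=H-D_i^2G_iG_i^T$ and $Z_i=G_i^TH_i^{-1}G_i$. Then

$$P_{ii}=\frac{D_i^2Z_i}{1+D_i^2Z_i},\qquad H\preceq(1+D_i^2Z_i)H_i.$$

By (F3), w.o.p. $Z_i\lesssim\operatorname{tr}H_i^{-1}\le(1+D_i^2Z_i)\tau$. This proves the first estimate.

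Let $H_T=\sum_{i\notin T}D_i^2G_iG_i^T$. At least $m+\gamma n/4$ indices outside $T$ have $D_i\ge\bar D$. By (F2), w.o.p. $\lambda_{\min}(H_T)\gtrsim n\bar D^2$ and $\|G\|\le3\sqrt n$. Hence $\tau\lesssim\bar D^{-2}$, and $H_T\preceq H\preceq KH_T$ with $K\lesssim1$.

Given $H_T$, the columns indexed by $T$ are independent. By (F3) and Chernoff's bound, w.o.p. at least $|T|/8$ of them satisfy $G_j^TH_T^{-1}G_j\ge\operatorname{tr}H_T^{-1}/10\ge\tau/10$. Since $P_{jj}/D_j^2=G_j^TH^{-1}G_j$, the second estimate follows.

*Proof of (3.6).* By (3.5), the first sum is $\lesssim\tau N(\tau)$. The second sum is at most $\|G^TH^{-1}G\|\le9n\|H^{-1}\|$. So it suffices to show that, w.o.p.,

$$N(\tau)\lesssim N+1,\qquad\|H^{-1}\|\lesssim\tau/(N+1).\tag{3.7}$$

Define

$$\Psi(a)=\sum_i\log\frac{1+aD_i^2}{1+a_0D_i^2}-m\log\frac a{a_0}.$$

With primes denoting derivatives in $\log a$, we have $\Psi'=\sum_i\ell_i(a)-m$, $\Psi''=N(a)$ and $|(\log N(a))'|\le1$.

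The distance from $\Psi'$ to the integers is at most $\sum_i\min\{\ell_i,1-\ell_i\}\le2\Psi''$. On the interval where $|\Psi'|\le1/2$, integration from $a_0$ thus gives $\Psi\le2|\Psi'|\le1$. Consequently $|\Psi'|>1/2$ wherever $\Psi>1$, and

$$\int_{\{\Psi\ge X\}}e^{-\Psi(a)/2}\frac{da}a\le8e^{-X/2}\qquad(X>1).\tag{3.8}$$

Given $G$, let $\zeta$ be a centered normal vector with covariance $H^{-1}$. Put $Z=\|\zeta\|^2$ and

$$X=\max\{N/5,\ 8\log^2n\},\qquad R=\mathbb P(\Psi(Z)\ge X\mid G).$$

For fixed $\zeta$, we have $\mathbb Ee^{-\zeta^TH\zeta/2}=\prod_i(1+\|\zeta\|^2D_i^2)^{-1/2}$. The Cauchy-Binet formula gives

$$\mathbb E\det H=m!\sum_{|J|=m}\prod_{j\in J}D_j^2\le m!\,a_0^{-m}\prod_i(1+a_0D_i^2).$$

Integrating the density of $\zeta$ in polar coordinates, we obtain

$$\mathbb E\left[R\sqrt{\frac{\mathbb E\det H}{\det H}}\right]\le\frac{\sqrt{m!}}{2^{m/2}\Gamma(m/2)}\int_{\{\Psi\ge X\}}e^{-\Psi(a)/2}\frac{da}a\le8me^{-X/2}.$$

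The last step uses (3.8) and the duplication formula for $\Gamma$. Apply Markov's inequality with the factor $e^{\log^2n}$ both to the variable in brackets and to $\det H$. Then w.o.p.

$$R\le8m\,e^{1.5\log^2n-X/2}\le e^{-X/4}.\tag{3.9}$$

Fix $G$ satisfying (3.9). Since $Z$ has mean $\tau$, (F3) and Markov's inequality show that $Z\in[\tau/10,10\tau]$ with probability at least $0.15$. So some $a$ in this interval has $\Psi(a)<X$.

Now $\Psi(a)$ is the sum of the Kullback-Leibler divergences between Bernoulli laws with parameters $\ell_i(a_0)$ and $\ell_i(a)$. The $i$-th divergence is at least

$$\big(\sqrt{\ell_i(a_0)}-\sqrt{\ell_i(a)}\big)^2+\big(\sqrt{1-\ell_i(a_0)}-\sqrt{1-\ell_i(a)}\big)^2.$$

It follows that $N(a)\le4N+2\Psi(a)$. Thus $N(\tau)\le10N(a)\lesssim N+1$.

The second part of (3.7) is trivial if $N\le40\log^2n$. Otherwise $X=N/5$. From $\Psi''(a)\ge Ne^{-|\log(a/a_0)|}$ we get $\Psi(e^{\pm1}a_0)\ge N/e>X$. Therefore $\{\Psi<X\}\subset(a_0/e,\,ea_0)$. This gives $a_0\le10e\tau$ and, by (3.9),

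$$\mathbb P(Z\ge ea_0\mid G)\le e^{-N/20}.$$

On the other hand, $Z\ge\|H^{-1}\|\xi_1^2$ for a standard normal $\xi_1$, and $\mathbb P(\xi_1^2\ge a)\ge e^{-a}/2$ for all $a\ge0$. Hence $ea_0/\|H^{-1}\|\ge N/40$, which proves (3.7). □

The passage from $P$ to $\Pi$ involves division by $W$, which may be small. But $W$ is also a factor of the weight in Lemma 3.3, and the two cancel. We exploit this by averaging over column signs, a device known from the analysis of the simplex method [1]. Put

$$\sigma_u^2=\sum_iP_{ii}\tilde u_i^2,\qquad X_u=\frac1{\sigma_u}\sum_iP_{ii}|\tilde u_ir_i|,\qquad Y_u=\frac1{\sigma_u}\max_i\Big(\sum_jP_{ij}^2\tilde u_j^2\Big)^{1/2}.$$

Define $\sigma_v,X_v,Y_v$ in the same way from $\tilde v$ and the projector complementary to $P$. Since $P_{ij}^2\le P_{jj}$, we have $Y_u\le1$, and likewise $Y_v\le1$.

Let $S$ be a diagonal matrix of independent uniform signs. Replacing $G$ by $GS$ turns $P$ into $SPS$. It leaves $H$ and these six quantities unchanged. Let $\mathbb E_S$ denote the average over this replacement.

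**Lemma 3.5.** *Let $\Pi$ be the projector onto $DV_G$. For almost every $G$,*

$$\mathbb E_S\big[W\|\Pi r\|_\infty\big]\lesssim\big[\|r\|_\infty+(X_u+X_v)(Y_u+Y_v)\big]\,\mathbb E_SW.$$

**Proof.** Rescaling $\tilde u$ and $\tilde v$ does not affect the claim, so let $\sigma_u=\sigma_v=1$. Let $\mu_1,\mu_2$ solve

$$\|h\|^2\mu_1-\chi\mu_2=h^Tr,\qquad\chi\mu_1+\|g\|^2\mu_2=g^Tr.$$

The determinant of this system is $W$. Put $r'=r-\mu_1\tilde v-\mu_2\tilde u$. Since $\tilde u^T\tilde v=0$, the two equations say that $r'-Pr'\perp\tilde v$ and $Pr'\perp\tilde u$.

Hence $\mu_1\tilde v+Pr'$ lies in $DV_G=(\operatorname{range}P\cap\tilde u^\perp)+\mathbb R\tilde v$, while $\mu_2\tilde u+r'-Pr'$ is orthogonal to it. These vectors sum to $r$, so

$$\Pi r=Pr+\mu_1h-\mu_2g.$$

By Cramer's rule,

$$W\|\Pi r\|_\infty\le W\|Pr\|_\infty+(\|g\|^2+\|h\|^2+|\chi|)(|g^Tr|+|h^Tr|)(\|g\|_\infty+\|h\|_\infty).\tag{3.10}$$

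Expanding the three quadratic forms in $W$ in the orthonormal functions $1$ and $S_iS_j$, $i<j$, gives

$$\mathbb E_SW=1+\Big(\sum_iP_{ii}\tilde u_i\tilde v_i\Big)^2+\sum_{i<j}P_{ij}^2(\tilde u_i\tilde v_j-\tilde u_j\tilde v_i)^2\ge1.$$

We now estimate the three factors of the last term of (3.10) in $L^3$ with respect to $S$.

We have $\mathbb E_S\|g\|^2=\mathbb E_S\|h\|^2=1$ and $\mathbb E_S\chi^2\le\mathbb E_SW$. By (F4), the first factor has norm $\lesssim\mathbb E_SW$.

The mean of $g^Tr$ is at most $X_u$ in absolute value. Its variance is at most $2\sum_{i,j}P_{ij}^2\tilde u_j^2r_i^2\le2\|r\|_\infty^2$. The same argument applies to $h^Tr$. So the second factor has norm $\lesssim X_u+X_v+\|r\|_\infty$.

For fixed $z$, the $i$-th entry of $SPSz$ has the absolute value of $\sum_jP_{ij}z_jS_j$. By Hoeffding's inequality and a union bound, the $L^3$ norm of $\|SPSz\|_\infty$ is $\lesssim\max_i(\sum_jP_{ij}^2z_j^2)^{1/2}$. Thus the third factor has norm $\lesssim Y_u+Y_v$, and $\|Pr\|_\infty$ has norm $\lesss\|r\|_\infty$.

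Hölder's inequality, (F4) for $W$ and the bound $Y_u+Y_v\le2$ complete the proof. □

We can now bound the length of the path.

**Theorem 3.1.** *Under Assumption 3.1, for all large $n$ and every $\varepsilon\in(0,1/2]$,*

$$\mathbb E[\Lambda(\varepsilon)\mid\mathcal K]\lesssim\log(1/\varepsilon).$$

**Proof.** Put $\rho(t)=\|\Delta_I\|/\sqrt n$ under (W1) and $\rho(t)=1-t$ under (W2). Fix $t$ with $\rho(t)>0$, so that $\Delta\ne0$. Condition on a regular $x$, which determines $D,u,v$ and $r$. By (2.4), $\|r\|_\infty\lesssim\sqrt t$.

Let $\mathcal G$ be the event that the conclusion of Lemma 3.4 and its dual hold, with the sets from Lemma 3.2(d). The dual applies because the complementary projector has range $D^{-1}\ker G$, and $\ker G$ is uniformly distributed. The event $\mathcal G$ holds w.o.p. and is invariant under $G\mapsto GS$. On $\mathcal G$, (3.5) and Lemma 3.2(d) give

$$\sigma_u^2\gtrsim\tau\|u\|^2.\tag{3.11}$$

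We claim that, on $\mathcal G$,

$$(X_u+X_v)(Y_u+Y_v)\lesssim\sqrt t/\rho(t).\tag{3.12}$$

*Case 1.* (W1) holds. By the Cauchy-Schwarz inequality, (3.6), (3.11) and Lemma 3.2(b),(c),

$$X_u\lesssim\sqrt t\,\sqrt{N+1},\qquad Y_u\lesssim\frac{\sqrt n\,\|u\|_\infty}{\|u\|\sqrt{N+1}}\lesssim\frac1{\rho(t)\sqrt{N+1}}.$$

The dual estimates contain the same $N$. This proves (3.12).

*Case 2.* (W2) holds. For $i\in I$ we have $w_{t,i}\ge\kappa$, so $x_i\asymp s_i\asymp D_i\asymp1$. At most $\gamma n/4$ indices lie outside $I$. Hence $\bar D\asymp1$, $a_0\asymp1$ and $N\asymp n$. Since $\sum_{i\in I}P_{ii}\ge m-\gamma n/4$, Lemma 3.4 gives $\tau\asymp1$. By (3.2),

$$4t(1-t)/9\le\Delta_i\le t.$$

Put $M_i=\max\{x_i,s_i\}\ge\sqrt t$. If $|u_i|\le M_i$, then (3.3) gives $\Delta_i\le2M_i(|u_i|+|v_i|)$. Otherwise $t/M_i\le|u_i|$. In both cases, (2.4) and (3.5) yield

$$P_{ii}|\tilde u_ir_i|\lesssim|u_i|\frac t{M_i}\lesssim\frac{|u_i|(|u_i|+|v_i|)}{1-t}.$$

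By (3.11) and $\|u\|\asymp\|v\|$, we get $X_u\lesssim\|u\|/(1-t)$.

If $u_jv_j\ge0$, then (3.3) gives $s_j|u_j|\le\Delta_j$, so $|\tilde u_j|=s_j|u_j|/\sqrt{w_{t,j}}\le\sqrt t$. These indices contribute at most $t$ to $\sum_jP_{ij}^2\tilde u_j^2$. For the other indices $|u_j|\lesssim\sqrt t$ by Lemma 3.2(a), so they contribute $\lesssim t$ by (3.6). Thus $Y_u\lesssim\sqrt t/\|u\|$. The dual estimates and $\|u\|\asymp\|v\|$ give (3.12).

Now apply Lemma 3.3. On $\mathcal G$ we use Lemma 3.5 and the sign invariance of $\det H$. Off $\mathcal G$ we use $\|\Pi r\|_\infty\le\|r\|$ and the Cauchy-Schwarz inequality. For almost every regular $x$, this gives

$$\mathbb E\big[\|\Pi r\|_\infty\mid x\big]=\frac{\mathbb E[\Omega\|\Pi r\|_\infty]}{\mathbb E\Omega}\lesssim\frac{\sqrt t}{\rho(t)}+n\|r\|\,\mathbb P(\mathcal G^c)^{1/2}\lesssim\frac{\sqrt t}{\rho(t)}.$$

The point $x$ is regular w.o.p., and $\nu\le4n$ on $\mathcal K$ by Lemmas 2.1 and 3.1. So (2.5) implies

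$$\mathbb E[\nu(t)\mid\mathcal K]\lesssim\min\{n,\ 1/\rho(t)\}.\tag{3.13}$$

It remains to integrate. Under (W1), formula (3.2) gives three bounds:

- For $t\le\kappa/4$, the triangle inequality gives $\rho(t)\gtrsim1$.
- For $t\le1/2$, we have $\rho(t)\gtrsim|t-t^\circ|$, where $t^\circ\in\mathbb R$ minimizes the norm of the bracket in (3.2) restricted to $I$.
- For $t\ge1/2$, every entry of that bracket is at least $1/9$, so $\rho(t)\gtrsim1-t$.

Under either (W1) or (W2), the integral of (3.13) against $dt/t$ over $[\varepsilon,1]$ is therefore $\lesssim\log(1/\varepsilon)+\kappa^{-1}\log n\lesssim\log(1/\varepsilon)$. Tonelli's theorem finishes the proof. □

Our main result follows.

**Theorem 3.2.** *There are $C$ and $n_0$, depending only on $\gamma$ and $B$, with the following property. Let Assumption 3.1 hold with $n\ge n_0$. On an event $\mathcal K$ of probability at least $1-2e^{-n}$, Algorithm 2.1 returns an $\varepsilon$-solution of (1.1) for every $\varepsilon\in(0,1/2]$. Its total number $\mathcal N(\varepsilon)$ of LM steps satisfies*

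$$\mathbb E[\mathcal N(\varepsilon)\mid\mathcal K]\le(\log n)^C\log(1/\varepsilon).$$

**Proof.** Combine Lemma 3.1 with Theorems 2.1 and 3.1. □

**Remark 3.1.** (a) Randomness is used only to study the path. No assumption is made on the distribution of the iterates, and the LM parameters may depend on the whole history.

(b) Adding a vector of $V$ to $f$ changes only the variable $y$. So the theorem also covers $f=\hat s+A^T\hat y$ for any $\hat y$.

## 4. Application to random linear programs and weighted centering problems

### 4.1. Exact solution of random linear programs

After scaling $b$ and $f$ by $1/3$, Theorem 3.2 applies to the model $b=A\mathbf 1$, $f=\mathbf 1$, $w=0$. When $\hat x$ and $\hat s$ are themselves random, it also yields an exact solution. The half-normal case below is Todd's nondegenerate model [2, 18].

**Theorem 4.1.** *Let $A$ be Gaussian with $\gamma n\le m\le(1-\gamma)n$. Let the entries of $\hat x,\hat s$ be independent of each other and of $A$, and either all half-normal or all uniform on $[0,1]$. Divide $b=A\hat x$ and $f=\hat s$ by $6\sqrt{\log n}$, and run Algorithm 2.1 with $w=0$ and $\varepsilon=n^{-7}$.*

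*There is $C=C(\gamma)$ such that, with probability tending to one, the algorithm stops within $(\log n)^C$ LM steps and the set $\{i:x_i>s_i\}$ of its output is the optimal basis.*

**Proof.** Let $\hat x,\hat s$ now denote the scaled vectors. By the Gaussian tail bound and the law of large numbers, they satisfy Assumption 3.1 with $B=2$ with probability tending to one. Theorem 3.2 and Markov's inequality then give the bound on the number of steps.

Almost surely, $b$ is not in the span of any $m-1$ columns of $A$. So every primal feasible point has at least $m$ positive entries. By duality, every dual feasible slack has at least $n-m$ positive entries. Any primal solution is complementary to any dual solution. Hence the optimal pair $(x^*,s^*)$ is unique, with complementary supports of sizes $m$ and $n-m$.

Fix all data except $\hat s_i$. If $s_i^*>0$, then raising $\hat s_i$ and $s_i^*$ by the same amount preserves optimality. So, up to a null set, the values of $\hat s_i$ with $0<s_i^*<n^{-2}$ lie in an interval of length $n^{-2}$. The same holds for $\hat x_i$ and $x_i^*$. The densities are at most $6\sqrt{\log n}$, and therefore

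$$\min_i(x_i^*+s_i^*)\ge n^{-2}$$

with probability at least $1-12\sqrt{\log n}/n$.

On $\mathcal K$, Lemma 3.1 bounds the path, and its limit points as $t\to0$ are optimal. Thus $\|x^*\|_1+\|s^*\|_1\lesssim n$. Put $p^*=(1-t)x^*+t\mathbf 1$ and $q^*=(1-t)s^*+t\mathbf 1$. The vectors $x(t)-p^*$ and $s(t)-q^*$ are orthogonal, so

$$x(t)^Tq^*+s(t)^Tp^*=nt+(p^*)^Tq^*\lesssim nt.$$

Take $t=n^{-7}$. If $s_i^*>0$, then $x_i(t)\lesssim n^3t$, and so $x_i(t)/s_i(t)=x_i(t)^2/t\lesssim1/n$. If $x_i^*>0$, the reciprocal satisfies the same bound. By Lemma 2.2, the ratios for the output differ from these by a factor of at most $e^{1/200}$. □

### 4.2. Weighted centering problems with a planted solution

The experiments in [20] draw $\hat x$ and $f$ uniformly and choose the weights so that the generated pair is the solution. Without the quadratic term, this gives the following model.

**Corollary 4.1.** *Let $A$ be Gaussian with $\gamma n\le m\le(1-\gamma)n$. Let $\hat x,\hat s$ be uniform on $[0,1]^n$, independent of each other and of $A$, and divide both by $3$. Put $b=A\hat x$, $f=\hat s$ and $w=\hat x\hat s$. For each $\varepsilon\in(0,1/2]$, Algorithm 2.1 returns an $\varepsilon$-solution within $(\log n)^{C(\gamma)}\log(1/\varepsilon)$ LM steps, with probability tending to one uniformly in $\varepsilon$.*

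**Proof.** Assumption 3.1 holds with $B=1$ and (W2), with probability tending to one. Apply Theorem 3.2 and Markov's inequality. □

## 5. Conclusions

Under Assumption 3.1, an LM continuation method needs $(\log n)^C\log(1/\varepsilon)$ linear systems on average, outside an exponentially unlikely event. For Todd's nondegenerate model with $m/n$ bounded away from $0$ and $1$, it finds the optimal basis in polylogarithmically many steps with probability tending to one. This gives a rigorous counterpart, for these models, of the weak dependence on dimension anticipated in [12] and observed in [20].

The results concern Algorithm 2.1 in exact arithmetic, not the method of [20] itself, and the exponent $C$ has not been optimized. We have not treated a quadratic term, non-Gaussian matrices, or weights that are close to $\hat x\hat s$ without being equal to it.
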